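\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\LARGE\textsf{Wong--Zakai theorems for the Wick and $\alpha$-products with nonlinear diffusion coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{.2in}

\begin{abstract}
Hu and {\O}ksendal conjectured that Wong--Zakai approximations formed with the Wick product converge to the solution of the It\^o equation, and they proved this for linear diffusion coefficients. We prove the conjecture for scalar equations with bounded smooth nonlinear coefficients, a deterministic initial value and any finite number of Brownian motions, the approximating equation being solved in the entropy sense. For polygonal and mollified noise we treat the whole family of $\alpha$-products of Da Pelo, Lanconelli and Stan and obtain the optimal rate in every $\mathcal{L}^p$, $p<\infty$. For the Wick product we also prove $\mathcal{L}^1$ convergence along every orthonormal expansion of the white noise. For systems with smooth Lipschitz coefficients the conjecture is false: the approximating equation may have no solution. If the coefficients of a system are bounded and analytic in a strip, we recover existence and convergence for polygonal and mollified noise outside an exponentially unlikely event.
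\end{abstract}

\section{Introduction}

In 1996 Hu and {\O}ksendal \cite{HO} studied the equation
\begin{equation}\label{HO}
\frac{dX^\eps_t}{dt}=b(X^\eps_t)+\sigma(X^\eps_t)\diamond\zeta^\eps_t,\qquad X^\eps_0=x_0,
\end{equation}
where $\zeta^\eps$ is a smooth approximation of the white noise $dB_t/dt$ and $\diamond$ is the Wick product. With the ordinary product in place of $\diamond$, the solutions converge to that of the Stratonovich equation \cite{WZ}. Wick multiplication by white noise amounts to It\^o--Skorohod integration, so Hu and {\O}ksendal conjectured that (\ref{HO}) can be solved and that $X^\eps$ converges to the solution of the It\^o equation. They proved this when $\sigma$ is linear in the state variable.

Da Pelo, Lanconelli and Stan \cite{DLS1} introduced a family of products $\circ_\alpha$ which joins the Wick product ($\alpha=0$) to the ordinary one ($\alpha=1$). For $\sigma(x)=x$ they showed that $\circ_\alpha$ leads to the stochastic integral whose Riemann sums are evaluated at the fraction $\alpha/2$ of each interval. This theorem is the motivation given for these products in \cite{DLS2}, where they serve to extend Beckner's inequality, and it is our starting point. Later papers treat rates of convergence \cite{BL}, densities \cite{L}, a class of systems \cite{LS} and fractional noise \cite{S}, always with a linear diffusion coefficient in the Wick equation. A numerical scheme inspired by (\ref{HO}) is studied in \cite{LP}.

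The difficulty with nonlinear coefficients comes from the identity
\begin{equation}\label{product}
F\circ_\alpha\langle w,e\rangle=F\,\langle w,e\rangle-(1-\alpha)D_eF,
\end{equation}
where $D$ is the Malliavin derivative. It turns (\ref{HO}) into a first order partial differential equation on the Wiener space. For linear $\sigma$ the characteristics are deterministic translations, but in general they depend on the solution and may cross. For related Skorohod equations, Buckdahn \cite{Bu} and Hu \cite{Hu} used characteristics to construct solutions up to a random time.

Our aim is to study the nonlinear equation
\begin{equation}\label{eq}
\frac{dY_t}{dt}=b(Y_t)+\sum_{j=1}^d\sigma_j(Y_t)\circ_\alpha\zeta^j_t,\qquad Y_0=x_0\in\R^m,\quad 0\le t\le T.
\end{equation}
When $m=1$ and the coefficients are bounded together with four derivatives, (\ref{eq}) has a unique entropy solution, and we prove the following.
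\begin{itemize}
\item For polygonal or mollified noise at a small scale $\eps$ and every $\alpha\in[0,1]$, this solution is classical outside an event of probability $O(e^{-c/\eps})$. It converges in every $\mathcal{L}^p$, $p<\infty$, at the optimal rate $\sqrt\eps$, to the solution of
\[
dX_t=\Big(b+\frac\alpha2\sum_j\sigma_j'\sigma_j\Big)(X_t)\,dt+\sum_j\sigma_j(X_t)\,dB^j_t
\]
(Theorem \ref{main}). The case $\alpha=0$ is the conjecture of Hu and {\O}ksendal for these equations.
\item For the Wick product, convergence to the It\^o solution holds in $\mathcal{L}^1$ for a much larger class of approximations, which includes the expansion of the white noise in an arbitrary orthonormal basis (Theorem \ref{universal}). For $\alpha>0$ and $d\ge2$ the limit can depend on the approximation chosen in that class (Remark \ref{area}).
\end{itemize}
For systems the answer depends on the regularity of the coefficients.
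\begin{itemize}
\item There is a system in $\R^3$ with smooth Lipschitz coefficients for which (\ref{eq}) has no solution, for any $\alpha<1$ and any nonzero smoothed noise. For polygonal or mollified noise, a bounded version of it has no classical solution even near the origin of the Wiener space (Theorem \ref{counter}).
\item If the coefficients are bounded and analytic in a strip, then for polygonal or mollified noise at a small scale a classical solution exists outside an event of probability $O(e^{-c/\eps})$, and it converges at the rate $\sqrt\eps$ (Theorem \ref{analytic}).
\end{itemize}

Two observations underlie the positive results. First, when the noise has correlation length $\eps$, a characteristic looks only a time $2\eps$ into the future. In a norm with weight $e^{-t/\eps}$ this anticipation is a small perturbation on the whole of $[0,T]$, as long as the noise stays below a small multiple of $1/\eps$. Its typical size is only $1/\sqrt\eps$. Second, for general noises the error made in replacing (\ref{eq}) by a renormalized ordinary equation is a commutator with the triangular part of the covariance operator. Triangular truncation is unbounded in the operator norm, but the commutator tends to zero.

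Section 2 fixes the notation and the notions of solution. In Section 3 three preliminary propositions lead to the main theorem, after which we turn to orthonormal expansions and to systems.

\section{Framework}

We refer to \cite{Bo} and \cite{N} for Gaussian measures and Malliavin calculus.

\subsection{Smoothed noises}

Let $W$ be the space of continuous paths $w:[-1,T+1]\to\R^d$ with $w(0)=0$, endowed with the supremum norm. Let $\mu$ be the measure under which $B_t(w)=w(t)$ is a two-sided Brownian motion. We write $E$ for integration against $\mu$ and $\|\cdot\|_p$ for the norm of $\mathcal{L}^p=\mathcal{L}^p(W,\mu)$. The Cameron--Martin space is identified with $H=L^2([-1,T+1];\R^d)$, so that $\langle w,e\rangle=\int e\,dB$. The derivative in the direction $e$ is $D_e$, and $\mathbb{D}^{1,2}$ is the usual Sobolev space. The class $\mathcal{S}$ consists of the $C_b^\infty$ functions of finitely many variables $\langle w,e\rangle$. Here $C_b^k$ means that the function and its derivatives up to order $k$ are continuous and bounded. On $\R^d$ we use the norm $|y|=\sum_j|y^j|$ and the standard basis $\mathbf{e}_1,\dots,\mathbf{e}_d$.

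A \emph{noise} is a family $a=(a^1,\dots,a^d)$ of elements of $L^2([0,T];H)$. We set $|a_t|=\sum_j\|a_t^j\|_H$ and
\begin{gather*}
\zeta^j_t=\langle w,a^j_t\rangle,\qquad h^j_t=\int_0^ta^j_s\,ds,\qquad G^j_t=\langle w,h^j_t\rangle,\\
Q^{ij}(s,t)=\langle a^i_s,a^j_t\rangle_H,\qquad |Q|=\sum_{i,j}|Q^{ij}|,\qquad c^{ij}(t)=\int_0^tQ^{ij}(s,t)\,ds.
\end{gather*}

A \emph{local approximation} is a family of noises $\zeta_t=\int K_\eps(t,s)\,dB_s$, $0<\eps\le1/4$. The kernels $K_\eps:\R^2\to\R^{d\times d}$ are Borel functions which satisfy, for some constant $\Lambda$ and some matrix $\gamma$:
\begin{itemize}
\item[(K1)] $K_\eps(t,s)=0$ for $|t-s|>\eps$, and $K_\eps(t,\cdot)$ has total variation at most $\Lambda/\eps$;
\item[(K2)] $\int K_\eps(t,s)\,dt=I$ for almost every $s$;
\item[(K3)] $|\int_0^tc^{ij}(s)\,ds-\gamma_{ij}t|\le\Lambda\eps$ for $0\le t\le T$.
\end{itemize}
If $K_\eps$ is a scalar multiple of $I$, then (K1) and (K2) imply (K3) with $\gamma=I/2$ and a larger $\Lambda$. Indeed $c^{ij}=0$ for $i\ne j$, and $\int_0^tc^{jj}=\frac12\|h^j_t\|_H^2=\frac t2+O(\eps)$. This covers the polygonal approximation with step $\eps$. It also covers mollification, $K_\eps(t,s)=\eps^{-1}\varrho((t-s)/\eps)$, where $\varrho$ has bounded variation, support in $[-1,1]$ and integral one.

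By (K1) and integration by parts, $|\zeta_t|\le C\eps^{-1}\sup_{|s-t|\le\eps}|B_s-B_t|$. Hence $w\mapsto\zeta$ is a bounded linear map from $W$ to $\mathbb{Y}:=L^\infty([0,T];\R^d)$. It sends the direction $a^j_t$ to $z^j_t:=(Q^{ij}(\cdot,t))_{i\le d}$, and
\begin{equation}\label{local}
|z^j_t(s)|\le\frac C\eps\,1_{\{|s-t|\le2\eps\}},\qquad\|\zeta_t\|_p\le\frac{C_p}{\sqrt\eps}.
\end{equation}
For each fixed $\kappa>0$, the Gaussian bound on Brownian increments gives
\begin{equation}\label{good}
\mu(W\setminus\Omega_\eps)\le Ce^{-c/\eps},\qquad\text{where }\ \Omega_\eps:=\{w:\|\zeta\|_{\mathbb{Y}}<\kappa/\eps\}.
\end{equation}
Unless we say otherwise, the positive constants $c,C,C_p$ do not depend on $\eps$.

\subsection{The $\alpha$-products and the notions of solution}

On the exponentials $\mathcal{E}(e)=\exp\{\langle w,e\rangle-\|e\|_H^2/2\}$ the $\alpha$-product is given by
\[
\mathcal{E}(e)\circ_\alpha\mathcal{E}(e')=\mathcal{E}(e+e')\exp\{\alpha\langle e,e'\rangle_H\},
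\]
see \cite{DLS1,DLS2}. Differentiating at $e'=0$ yields (\ref{product}), which extends by duality to all $F\in\mathcal{L}^p$, $p>1$. Put $\beta=1-\alpha$. A \emph{solution} of (\ref{eq}) is thus a process $Y\in C([0,T];\mathcal{L}^p)$, for some $p>1$, such that for all $\varphi\in\mathcal{S}$
\begin{equation}\label{weak}
E[(Y_t-x_0)\varphi]=\int_0^tE\Big[b(Y_s)\varphi+\sum_j\sigma_j(Y_s)\big(\alpha\zeta^j_s\varphi+\beta D_{a^j_s}\varphi\big)\Big]ds.
\end{equation}

We shall also use the pointwise form of the equation, with a \emph{defect} $r$:
\begin{equation}\label{classical}
Y_t=x_0+\int_0^t\Big[b(Y_s)+\sum_j\big(\sigma_j(Y_s)\zeta^j_s-\beta\sigma_j'(Y_s)D_{a^j_s}Y_s\big)+r_s\Big]ds.
\end{equation}
For a local approximation, a \emph{classical solution} on an open set $\mathcal{O}\subset W$ is a function on $[0,T]\times\mathcal{O}$ which is jointly continuous together with its Fr\'echet derivative in $w$, and which satisfies (\ref{classical}) everywhere with $r=0$.

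When $m=1$, equation (\ref{eq}) is a scalar conservation law with a source term, and we select a solution by the criterion of Kruzhkov \cite{K}. Let the coefficients be bounded, and set $q_j(u,k)=\sgn(u-k)(\sigma_j(u)-\sigma_j(k))$, with $\sgn0=0$. Let $r\in L^1([0,T]\times W)$. A process $Y\in C([0,T];\mathcal{L}^2)$ with $Y_0=x_0$ is an \emph{entropy solution with defect $r$} if
\begin{align}
\frac d{dt}E\big[|Y_t-k|\varphi\big]\le{}&E\Big[\sgn(Y_t-k)\Big(b(Y_t)+\sum_j\sigma_j(Y_t)\zeta^j_t+r_t\Big)\varphi\Big]\nonumber\\
&+\beta\sum_jE\big[q_j(Y_t,k)(D_{a^j_t}\varphi-\zeta^j_t\varphi)\big]\label{entropy}
\end{align}
in the sense of distributions, for all $k\in\R$ and all nonnegative $\varphi\in\mathcal{S}$. When $r=0$ we speak of an \emph{entropy solution}. Letting $k\to\pm\infty$ shows that an entropy solution satisfies (\ref{weak}). In the other direction, suppose that $Y\in C([0,T];\mathcal{L}^2)$ is bounded in $\mathbb{D}^{1,2}$ and satisfies (\ref{classical}) almost surely. Then the chain rule and integration by parts give (\ref{entropy}) with equality.

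Finally, put $f_{ij}=\sigma_j'\sigma_i$, where $\sigma_j'$ is the Jacobian matrix. The limit equation attached to a local approximation is the It\^o equation
\begin{equation}\label{limit}
dX_t=\Big(b+\alpha\sum_{i,j}\gamma_{ij}f_{ij}\Big)(X_t)\,dt+\sum_j\sigma_j(X_t)\,dB^j_t,\qquad X_0=x_0.
\end{equation}

\section{Main results}

Except in part (a) of Theorem \ref{counter}, we assume that $b,\sigma_1,\dots,\sigma_d\in C_b^4$. We let $L$ be a common bound for these functions and their first derivatives.

We first carry Kruzhkov's theory over to the Wiener space. Call a process $\chi$ with values in $[0,1]$ a \emph{weight} if $\chi\in C([0,T];\mathbb{D}^{1,2})\cap W^{1,1}([0,T];\mathcal{L}^2)$ and
\[
\partial_t\chi_t+L\sum_j|D_{a^j_t}\chi_t|\le0.
\]
The constant $1$ is a weight.

\begin{proposition}\label{kruzhkov}
Let $m=1$ and $\alpha\in[0,1]$. For every noise $a$, equation (\ref{eq}) has a unique entropy solution $X^a$, and
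\begin{equation}\label{apriori}
|X^a_t-x_0|\le LT+L\int_0^T|\zeta_s|\,ds+L^2\Big(\int_0^T|a_s|\,ds\Big)^2.
\end{equation}
If $Y$ is an entropy solution with defect $r$ and $\chi$ is a weight, then
\begin{equation}\label{stability}
E\big[|Y_t-X^a_t|\,\psi_t\chi_t\big]\le C_a\int_0^TE\big[|r_s|\chi_s\big]ds,
\end{equation}
where $\psi_t=\exp\{-\alpha L\int_0^t|\zeta_s|ds\}$ and $C_a=\exp\{LT+\alpha L^2\iint|Q|\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: finite dimension.} Let $\Pi$ be an orthogonal projection of finite rank. Identify $\Pi H$ with $\R^N$, let $x\in\R^N$ be the corresponding Gaussian coordinates of $w$, and let $\zeta^\Pi$ be the process attached to the noise $\Pi a$. For that noise, (\ref{entropy}) is Kruzhkov's condition for
\[
\partial_tu+\operatorname{div}\Big(\beta\sum_j\sigma_j(u)\,\Pi a^j_t\Big)=b(u)+\sum_j\sigma_j(u)\,\Pi a^j_t\cdot x,\qquad u(0,\cdot)=x_0,
\]
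tested against $\varphi$ times the Gaussian density. Mollify $a$ in time and cut off the source for large $x$. By \cite{K}, the resulting equation has an entropy solution, which obeys the local $L^\infty$ and $L^1$ estimates on cones of dependence.

These cones have radius at most $L\int_0^T|a_s|ds$. Bounding the source on a cone gives (\ref{apriori}) with $\zeta^\Pi$ in place of $\zeta$. The $L^1$ estimate, applied to the solution and its translates, gives local $BV$ bounds which are uniform in the regularization. Together with the equation, they give compactness in $C([0,T];L^1_{\rm loc})$.

The entropy inequality passes to the limit for all but countably many $k$. For the remaining $k$ it follows by averaging the limits from the left and from the right. We obtain an entropy solution $X^\Pi$ for the noise $\Pi a$. Since $X^\Pi$ depends only on $x$, it is also an entropy solution for the noise $a$, with defect $\sum_j\sigma_j(X^\Pi)(\zeta^{\Pi,j}-\zeta^j)$.

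\emph{Step 2: comparison of $Y$ with $X^\Pi$.} Let $\Pi'\ge\Pi$ be another projection of finite rank. Write $w=(x,w')$ accordingly, and let $E'$ denote integration in $w'$. For nonnegative $\phi\in C_c^\infty(\Pi'H)$, inequality (\ref{entropy}) bounds $\frac d{dt}E'\int|Y_t-k|\phi\,dx$ by
\begin{multline*}
E'\int\Big[\sgn(Y_t-k)\Big(b(Y_t)+\sum_j\sigma_j(Y_t)\zeta^j_t+r_t\Big)\phi\\
+\beta\sum_jq_j(Y_t,k)\big(\Pi'a^j_t\cdot\nabla\phi-(\zeta^j_t-\zeta^{\Pi',j}_t)\phi\big)\Big]dx.
\end{multline*}
We double the variables $t$ and $x$ only. In this inequality take $k=X^\Pi_s(y)$, and multiply the test function by $\omega_\eta(x-y)\omega_{\eta'}(t-s)$, where the $\omega$'s are mollifiers. In Kruzhkov's inequality for $X^\Pi$ on $\Pi'H$, in the variables $(s,y)$, take $k=Y_t(x,w')$ and the same test function. Integrate over the remaining variables and add.

The derivatives of $\omega_{\eta'}$ cancel. The terms containing $\nabla\omega_\eta$ carry a factor $\Pi'(a^j_t-a^j_s)$, so they vanish as $\eta'\to0$. The two source terms add up to at most
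\[
L|Y_t-X^\Pi_s|+\sum_jq_j(Y_t,X^\Pi_s)\zeta^j_t+|r_t|+L|\zeta_t-\zeta^\Pi_s(y)|.
\]
Let $\eta'\to0$ and then $\eta\to0$. With $\Delta=|Y-X^\Pi|$ we get
\begin{align*}
\frac d{dt}E[\Delta_t\varphi]\le{}&LE\Big[\Delta_t\Big((1+\alpha|\zeta_t|)\varphi+\sum_j|D_{a^j_t}\varphi|\Big)\Big]\\
&+E\big[(|r_t|+L|\zeta_t-\zeta^\Pi_t|)\varphi\big].
\end{align*}
As $\Pi'$ is arbitrary, this extends to bounded nonnegative $\varphi\in\mathbb{D}^{1,2}$. By freezing the time on a fine partition it extends to $\varphi_t=\psi_t\chi_t$, with the additional term $E[\Delta_t\partial_t\varphi_t]$. Now $\partial_t\psi_t=-\alpha L|\zeta_t|\psi_t$ and $\sum_j|D_{a^j_t}\psi_t|\le\alpha L\psi_t\int_0^T|Q|(s,t)ds$. Gronwall's lemma yields
\begin{equation}\label{galerkin}
E[\Delta_t\psi_t\chi_t]\le C_a\int_0^TE\big[|r_s|\chi_s+L|\zeta_s-\zeta^\Pi_s|\big]ds.
\end{equation}

\emph{Step 3: conclusion.} Let $\Pi_N$ increase to the identity. Apply (\ref{galerkin}) with $\chi=1$, $\Pi=\Pi_N$ and $Y=X^{\Pi_M}$. Since $\psi_t\ge\psi_T>0$ and the moments of $X^{\Pi_N}$ are uniformly bounded, $(X^{\Pi_N})$ is a Cauchy sequence in $C([0,T];\mathcal{L}^2)$. As in Step 1, its limit $X^a$ is an entropy solution and satisfies (\ref{apriori}). Passing to the limit in (\ref{galerkin}) gives (\ref{stability}), which implies uniqueness.
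\end{proof}

The next statement is a perturbed form of the classical Wong--Zakai theorem. Its proof follows the usual pattern (see \cite[Chapter VI]{IW}). Let $\mathcal{F}^\eps_t$ be generated by the increments of $B$ before time $t+\eps$.

\begin{proposition}\label{wz}
Consider a local approximation, with $m\ge1$. Let $Y$ be an absolutely continuous $(\mathcal{F}^\eps_t)$-adapted process with $Y_0=x_0$ and
\begin{equation}\label{ode}
\dot Y_t=b(Y_t)+\sum_j\sigma_j(Y_t)\zeta^j_t-\beta\sum_{i,j}f_{ij}(Y_t)c^{ij}(t)+R_t.
\end{equation}
Assume that $\|R_t\|_p\le C_p\sqrt\eps$ for almost every $t$ and all $p<\infty$. Then $\sup_{t\le T}\|Y_t-X_t\|_p\le C'_p\sqrt\eps$ for all $p<\infty$, where $X$ solves (\ref{limit}).
\end{proposition}

\begin{proof}
All $O$-terms below are meant in every $\mathcal{L}^p$, uniformly in $t$. Put $\tilde B_t=B_{t+\eps}-B_\eps$, which is an $(\mathcal{F}^\eps_t)$-Brownian motion, and
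\[
N^j_t=\Big\langle w,\,1_{[-1,t+\eps]}\int_t^{t+2\eps}a^j_u\,du\Big\rangle=O(\sqrt\eps).
\]
Conditions (K1) and (K2) give $G_t=\tilde B_t+N_0-N_t$. Moreover $\dot Y=\sum_i\sigma_i(Y)\zeta^i+O(1)$. Integration by parts therefore gives
\[
\int_0^t\sigma_j(Y_s)\zeta^j_s\,ds=\int_0^t\sigma_j(Y_s)\,d\tilde B^j_s+\sum_i\int_0^tf_{ij}(Y_s)\zeta^i_sN^j_s\,ds+O(\sqrt\eps).
\]

Write $\zeta^i_sN^j_s=\tilde c^{ij}(s)+\eta_s$, where $\tilde c^{ij}(s)=\int_s^{s+2\eps}Q^{ij}(s,u)du$ is the mean. The variable $\eta_s$ is $O(1)$, is $\mathcal{F}^\eps_s$-measurable, and is independent of $\mathcal{F}^\eps_{s-2\eps}$. In $\int_0^tf_{ij}(Y_s)\eta_sds$ we may replace $Y_s$ by $Y_{(s-2\eps)\vee0}$ at a cost $O(\sqrt\eps)$. Then split the integral into blocks of length $2\eps$. The even blocks form a martingale difference sequence, as do the odd ones, and each block is $O(\eps)$. By Burkholder's inequality the integral is $O(\sqrt\eps)$.

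By (\ref{local}) and (K3), the primitives of $c^{ij}-\gamma_{ij}$ and of $\tilde c^{ij}-\gamma_{ij}$ are $O(\eps)$. Since $\dot Y=O(1/\sqrt\eps)$, another integration by parts lets us replace both $c^{ij}$ and $\tilde c^{ij}$ by $\gamma_{ij}$, again at a cost $O(\sqrt\eps)$. As $1-\beta=\alpha$, we arrive at
\[
Y_t=x_0+\int_0^t\Big(b+\alpha\sum_{i,j}\gamma_{ij}f_{ij}\Big)(Y_s)\,ds+\sum_j\int_0^t\sigma_j(Y_s)\,d\tilde B^j_s+O(\sqrt\eps).
\]
The process $X_{t+\eps}$ satisfies the same relation. The Burkholder--Davis--Gundy inequality and Gronwall's lemma give $Y_t-X_{t+\eps}=O(\sqrt\eps)$, and $X_{t+\eps}-X_t=O(\sqrt\eps)$.
\end{proof}

We now come to the key step. After a truncation of the noise far above its typical size, the characteristics never cross. Fix $\theta_0\in C_b^\infty(\R)$ with $|\theta_0|\le3$, $|\theta_0'|\le1$ and $\theta_0(v)=v$ for $|v|\le2$. Put $\theta(v)=\frac\kappa\eps\theta_0(\eps v/\kappa)$ and
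\[
M_t(y)=\int_0^t(1+|y_s|)\,e^{(s-t)/\eps}ds,\qquad y\in\mathbb{Y}.
\]
By (\ref{local}), $\|M_t(\zeta)\|_p\le C_p\sqrt\eps$.

\begin{proposition}\label{characteristics}
Consider a local approximation, with $m=1$. There are $\kappa,\eps_0>0$ such that for $\eps\le\eps_0$ there is a function $u:[0,T]\times\mathbb{Y}\to\R$ with the following properties. The value $u(t,y)$ depends only on $y1_{[0,t]}$. The function $u$ and its Fr\'echet derivative $\partial_yu$ are bounded and Lipschitz, with constants that may depend on $\eps$. Moreover,
\begin{equation}\label{truncated}
u(t,y)=x_0+\int_0^t\Big[b(u)+\sum_j\big(\sigma_j(u)\theta(y^j_s)-\beta\sigma_j'(u)\,\partial_yu\,z^j_s\big)\Big](s,y)\,ds,
\end{equation}
and
\begin{equation}\label{gradient}
\Big|\partial_yu(t,y)z^j_t-\sum_i\sigma_i(u(t,y))\,c^{ij}(t)\Big|\le CM_t(y).
\end{equation}
\end{proposition}

\begin{proof}
We look for the values $v_s$ of the solution along the characteristic that ends at $(t,y)$. For $v\in C[0,T]$ define
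\begin{align*}
p^i_\tau&=y^i_\tau-\beta\sum_j\int1_{\{\tau<r<t\}}\,\sigma_j'(v_r)\,Q^{ij}(\tau,r)\,dr,\\
\Psi(t,y,v)_s&=x_0+\int_0^s\Big[b(v_\tau)+\sum_i\sigma_i(v_\tau)\theta(p^i_\tau)\Big]d\tau.
\end{align*}
Use the norm $\|v\|_\eps=\sup_se^{-s/\eps}|v_s|$. By (\ref{local}), $|p_\tau-y_\tau|\le C$, and $p_\tau$ involves $v_r$ only for $r\le\tau+2\eps$. Hence
\begin{equation}\label{linearized}
|(\partial_v\Psi\,\bar v)_s|\le C\|\bar v\|_\eps\int_0^s\Big(1+\sum_i|\theta(p^i_\tau)|\Big)e^{\tau/\eps}d\tau,
\end{equation}
with $C$ independent of $\kappa$. Since $|\theta|\le3\kappa/\eps$, the operator $\partial_v\Psi$ has norm at most $C(\eps+\kappa)$. Choose $\kappa$ and $\eps_0$ so that this is at most $1/2$.

Let $v=v(t,y)$ be the fixed point of $\Psi(t,y,\cdot)$, and set $u(t,y)=v_t$. The restriction of $v$ to $[0,t]$ is the unique fixed point of the same equation on $[0,t]$, so it depends only on $y1_{[0,t]}$. For fixed $\eps$, the maps $\Psi$, $\partial_y\Psi$ and $\partial_v\Psi$ are bounded, and they are Lipschitz in $(t,y,v)$ and in $s$. The regularity of $u$ follows from the implicit function theorem.

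To prove (\ref{truncated}), let $s<t$ and $\tilde y=y-\beta\sum_j\int_s^t\sigma_j'(v_r)z^j_r\,dr$. On $[0,s]$ the function $v$ solves the fixed point equation with data $(s,\tilde y)$, so $u(s,\tilde y)=v_s$. Thus
\[
u(t,y)-u(s,y)=(v_t-v_s)+\big(u(s,\tilde y)-u(s,y)\big).
\]
For fixed $\eps$ and $r\in[s,t]$, the quantities $v_r-u(r,y)$, $p_r-y_r$ and $\|\tilde y-y\|_{\mathbb{Y}}$ are $O(t-s)$. The right-hand side is therefore the integral over $[s,t]$ of the integrand in (\ref{truncated}), up to $O((t-s)^2)$. Summing over fine partitions proves (\ref{truncated}).

Finally let $\bar v=\partial_yv\,z^j_t$, so that $\bar v=g+\partial_v\Psi\,\bar v$ with
\[
g_s=\sum_i\int_0^s\sigma_i(v_\tau)\theta'(p^i_\tau)Q^{ij}(\tau,t)\,d\tau.
\]
The function $g$ is bounded by $C$ and vanishes for $s\le t-2\eps$. Hence $\|\bar v\|_\eps\le2\|g\|_\eps\le Ce^{-t/\eps}$. As $|\theta(p^i_\tau)|\le|y_\tau|+C$, inequality (\ref{linearized}) gives $|\bar v_t-g_t|\le CM_t(y)$. For $t-2\eps\le\tau\le t$ we also have $|v_\tau-v_t|\le CM_t(y)$ and $|\theta'(p^i_\tau)-1|\le C\eps(1+|y_\tau|)$. By (\ref{local}), $g_t$ differs from $\sum_i\sigma_i(v_t)c^{ij}(t)$ by at most $CM_t(y)$. This proves (\ref{gradient}).
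\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $m=1$, $b,\sigma_1,\dots,\sigma_d\in C_b^4$ and $\alpha\in[0,1]$. Let $X^\eps$ be the entropy solution of (\ref{eq}) for a local approximation, and let $X$ solve (\ref{limit}). There are $\kappa,\eps_0>0$ such that for $\eps\le\eps_0$:
\begin{itemize}
\item[(a)] on the set $\Omega_\eps$ of (\ref{good}), the process $X^\eps$ has a version which is a classical solution;
\item[(b)] $\sup_{t\le T}\|X^\eps_t-X_t\|_p\le C_p\sqrt\eps$ for every $p<\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The rate in (b) is optimal. For $d=1$, $b=0$ and $\sigma_1=1$ the error is the Gaussian variable $G_t-B_t$. Its standard deviation is at least $\sqrt t-Ct/\sqrt\eps$, which is of order $\sqrt\eps$ when $t$ is a small multiple of $\eps$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Y_t=u(t,\zeta)$, with $u$ from Proposition \ref{characteristics}. This process is adapted and satisfies (\ref{classical}) with defect
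\[
r_t=\sum_j\sigma_j(Y_t)\big(\theta(\zeta^j_t)-\zeta^j_t\big).
\]
In particular it is a classical solution on $\Omega_\eps$, and an entropy solution with defect $r$ on $W$. For $\lambda>0$ put
\[
\chi_t=\exp\Big\{-\lambda\int_0^T\Big(|\zeta_s|+L\int_0^t|Q|(s,\tau)\,d\tau-\frac{2\kappa}\eps\Big)_+^2ds\Big\}.
\]
Since $\sum_j\big|D_{a^j_t}|\zeta_s|\big|\le|Q|(s,t)$, this is a weight. By (\ref{local}), $L\int_0^T|Q|(s,\tau)d\tau\le C\le\kappa/\eps$ after decreasing $\eps_0$, so $\chi_t=1$ on $\Omega_\eps$. On the other hand, wherever $r$ is nonzero on a set of times of positive measure, $\chi_t\le\chi_0\to0$ as $\lambda\to\infty$. Letting $\lambda\to\infty$ in (\ref{stability}), we find that $X^\eps_t=Y_t$ almost surely on $\Omega_\eps$. This is (a).

By (\ref{gradient}), $Y$ satisfies (\ref{ode}) with $|R_t|\le CM_t(\zeta)+|r_t|$. The defect vanishes unless $|\zeta_t|>2\kappa/\eps$, so $\|r_t\|_p$ is exponentially small. Proposition \ref{wz} gives $\|Y_t-X_t\|_p\le C_p\sqrt\eps$. Lastly, by (a), (\ref{apriori}) and (\ref{good}),
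\[
\|X^\eps_t-Y_t\|_p\le\|X^\eps_t-Y_t\|_{2p}\;\mu(W\setminus\Omega_\eps)^{1/(2p)}\le C_p\,\eps^{-1}e^{-c/(2p\eps)}.
\]
This proves (b).
\end{proof}

\begin{remark}\label{area}
Take $K_\eps(t,s)=\eps^{-1}\varrho((t-s)/\eps)$, where $\varrho$ equals a matrix $P$ on $(-1,0)$ and $I-P$ on $(0,1)$. Then
\[
\gamma=\iint_{u<v}\varrho(u)\varrho(v)^{T}du\,dv=\tfrac12I+\tfrac12(P-P^T).
\]
For $d=2$, $\sigma_1=1$ and $\sigma_2=\sin$, the drift in (\ref{limit}) contains the term $\alpha\gamma_{12}\cos X_t$, where $\gamma_{12}$ is arbitrary. So for every $\alpha>0$ the limit depends on the approximation. For $\alpha=1$ this phenomenon goes back to McShane (see \cite[Chapter VI]{IW}). It disappears for the Wick product.
\end{remark}

\subsection{The Wick product and arbitrary orthonormal expansions}

To a noise $a$ we attach the operator $Ag=\sum_j\int_0^Tg^j(t)a^j_t\,dt$ from $L^2:=L^2([0,T];\R^d)\subset H$ to $H$. We put $\mathcal{Q}=A^*A$, so that $(\mathcal{Q}g)^j(t)=\sum_i\int Q^{ij}(s,t)g^i(s)ds$. We consider sequences of noises such that
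\begin{equation}\label{strong}
A_ng\to g\quad\text{and}\quad\mathcal{Q}_ng\to g\qquad\text{for every }g\in L^2.
\end{equation}
The norms $\|A_n\|$ are then bounded. No locality is assumed. Condition (\ref{strong}) holds for the kernels of Remark \ref{area}. It also holds for
\[
\zeta_t=\sum_{k\le n}g_k(t)\int_0^Tg_k\,dB,
\]
where $(g_k)$ is any orthonormal basis of $L^2$.

We need an estimate for the commutator
\[
(\mathcal{R}_n\phi)^j(t)=\sum_i\int_0^tQ^{ij}_n(s,t)\,(\phi^i_s-\phi^i_t)\,ds.
\]
To simplify the notation we take $T=1$ in the proofs of this subsection, and we let $\mathcal{D}_k$ be the set of dyadic intervals of length $2^{-k}$. We fix $p=5/2$, and $\|\phi\|_{(p)}$ denotes the sum of the supremum norm and the $p$-variation norm of a continuous path $\phi$.

\begin{proposition}\label{commutator}
Under (\ref{strong}) there are numbers $\eta_n\to0$ such that $\|\mathcal{R}_n\phi\|_{L^2}\le\eta_n\|\phi\|_{(p)}$ for all $\phi$.
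\end{proposition}

\begin{proof}
We use the dyadic decomposition familiar from the study of triangular truncation \cite{KP}. Up to a null set, $\{s<t\}$ is the disjoint union of the rectangles $I^-\times I^+$, where $I^-$ and $I^+$ are the left and right halves of a dyadic interval $I$. Thus $\mathcal{R}_n=\sum_{k\ge0}\mathcal{R}_{n,k}$ with
\[
\mathcal{R}_{n,k}\phi=\sum_{I\in\mathcal{D}_k}1_{I^+}\Big[\mathcal{Q}_n(\phi1_{I^-})-\sum_i\phi^i\,\mathcal{Q}_n(\mathbf{e}_i1_{I^-})\Big].
\]
The term indexed by $I$ does not change when a constant vector is subtracted from $\phi$. By H\"older's inequality,
\[
\|\mathcal{R}_{n,k}\phi\|_{L^2}^2\le C\sum_{I\in\mathcal{D}_k}2^{-k}(\operatorname{osc}_I\phi)^2\le C\,2^{-2k/p}\|\phi\|_{(p)}^2,
\]
uniformly in $n$. The second inequality also shows that the unit ball of $\|\cdot\|_{(p)}$ is relatively compact in $L^2$. Since $I^-$ and $I^+$ are disjoint, we may replace $\mathcal{Q}_n$ by $\mathcal{Q}_n-\mathrm{Id}$ in $\mathcal{R}_{n,k}$. By (\ref{strong}), for each $k$ we get $\mathcal{R}_{n,k}\phi\to0$ in $L^2$, uniformly on that ball. Summing over $k$ completes the proof.
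\end{proof}

We shall use three standard facts on rough paths $\mathbf{G}=(G,\mathbb{G})$ of finite $p$-variation, which need not be geometric (see \cite[Chapters 8 and 9]{FH} and, for the formulation in $p$-variation, \cite{FZ}). Write $\|\mathbf{G}\|_I=\|G\|_{p\text{-var},I}+\|\mathbb{G}\|_{p/2\text{-var},I}^{1/2}$. For an equation whose drift and vector fields are in $C_b^3$:
\begin{itemize}
\item[(R1)] there is a unique solution, and it depends continuously on $\mathbf{G}$ in the $p$-variation distance;
\item[(R2)] if $\|\mathbf{G}\|_I+|I|\le1$, the $p$-variation norm of the solution on $I$ is at most $C(\|\mathbf{G}\|_I+|I|)$, whatever the starting point;
\item[(R3)] the It\^o lift $\mathbf{B}$ of Brownian motion gives the It\^o solution.
\end{itemize}

\begin{theorem}\label{universal}
Let $m=1$, $b,\sigma_1,\dots,\sigma_d\in C_b^4$ and $\alpha=0$. Let $X^n$ be the entropy solutions of (\ref{eq}) for a sequence of noises satisfying (\ref{strong}). Then
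\[
\lim_{n\to\infty}\sup_{t\le T}E|X^n_t-X_t|=0,
\]
where $X$ solves the It\^o equation $dX_t=b(X_t)dt+\sum_j\sigma_j(X_t)dB^j_t$, $X_0=x_0$.
\end{theorem}

\begin{proof}
We omit the index $n$ where possible; constants do not depend on it. Let $U$ solve (\ref{ode}) with $\beta=1$, $R=0$ and $U_0=x_0$. By Taylor's formula, $U$ solves the rough equation with coefficients $b,\sigma_j$ driven by $\mathbf{G}=(G,\mathbb{G})$, where
\[
\mathbb{G}^{ij}_{s,t}=\int_s^t(G^i_r-G^i_s)\zeta^j_r\,dr-\int_s^tc^{ij}(r)\,dr.
\]

\emph{Step 1: $\mathbf{G}\to\mathbf{B}$ in probability.} We have $\mathbb{G}=\mathbb{I}-\Xi$, where $\Xi^{ij}_{s,t}=\langle h^i_s,h^j_t-h^j_s\rangle_H$ and $\mathbb{I}^{ij}_{s,t}$ is the double Wiener integral of
\[
(A\otimes A)\big(1_{\{s<u<r<t\}}\,\mathbf{e}_i\otimes\mathbf{e}_j\big).
\]
By (\ref{strong}), for fixed $s,t$ the pair $(G_t-G_s,\mathbb{I}_{s,t})$ converges in $\mathcal{L}^2$ to $\mathbf{B}_{s,t}$. Also $\Xi\to0$ uniformly.

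Hypercontractivity gives $\|G_t-G_s\|_q^2+\|\mathbb{I}_{s,t}\|_q\le C_q(t-s)$ for all $q<\infty$. The pair $(G,\mathbb{I})$ satisfies Chen's relation up to a deterministic term $O(t-s)$. Kolmogorov's dyadic chaining therefore bounds, in probability, the H\"older norms of $G$ and $\mathbb{I}$ with exponents $9/20$ and $9/10$. In particular their convergence is uniform in $(s,t)$, in probability.

To bound $\Xi$, let $I^*$ be the interval of length $2|I|$ which follows $I$, intersected with $[0,1]$. Put
\[
g_k=\sum_{I\in\mathcal{D}_k}1_{I^*}\sum_i|\mathcal{Q}(\mathbf{e}_i1_I)|,\qquad g=\sum_{k\ge1}2^{-k/10}g_k.
\]
At each level the intervals $I^*$ overlap at most twice, so $\|g_k\|_{L^2}\le C$ and $\|g\|_{L^2}\le C$. Suppose that $2^{-l-1}<t-s\le2^{-l}$. The binary expansion of $s$ splits $[0,s]$ into a remainder of length at most $2^{-l}$ and at most one interval $I\in\mathcal{D}_k$ for each $1\le k\le l$. Each of these intervals satisfies $[s,t]\subset I^*$. Hence
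\[
|\Xi_{s,t}|\le C(t-s)+C(t-s)^{-1/10}\int_s^tg\le C\Big(\int_s^t(1+g^2)\Big)^{9/10}.
\]
So $\mathbf{G}$ is bounded in probability in $\frac{20}9$-variation, and it converges uniformly. By interpolation it converges in $p$-variation. By (R1) and (R3), $U\to X$ uniformly on $[0,1]$, in probability.

\emph{Step 2: integrability.} We follow the argument of Cass, Litterer and Lyons \cite{CLL}. Let $J_t=\partial U_t/\partial x_0>0$. The pair $(U,J)$ solves the rough equation with drift $(b(U),b'(U)J)$ and vector fields $(\sigma_j(U),\sigma_j'(U)J)$. Cut these off outside $|J|\le2$ and apply (R2) with starting point $(U_s,1)$. We find $\eta>0$ such that $(U,J/J_s)$ has $p$-variation norm at most $1/2$ on every interval $I=[s,t]$ with $\|\mathbf{G}\|_I+|I|\le\eta$. Let $\mathcal{N}$ be the least number of such intervals in a partition of $[0,1]$, and put $\phi^i=\sigma_i(U)/J$. Then
\[
\sup_t|U_t|+\sup_tJ_t+\|\phi\|_{(p)}\le C^{\mathcal{N}}.
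\]

A shift of $w$ by $e\in H$ adds $A^*e$ to $\zeta$, and so
\[
\|\mathbf{G}(w+e)\|_I\le C\Big(\|\mathbf{G}(w)\|_I+\int_I|A^*e|\Big).
\]
Taking a common refinement of partitions, we get
\[
\mathcal{N}(w+e)\le C\big(1+\|\mathbf{G}(w)\|_{[0,1]}^p+\|e\|_H\big).
\]
By Step 1, the set $F=\{\|\mathbf{G}\|_{[0,1]}\le C\}$ has measure at least $1/2$ for a suitable $C$. By Borell's inequality \cite{Bo}, the complement of $F+\{\|e\|_H\le\lambda\}$ has measure at most $e^{-\lambda^2/2}$. Thus $\mathcal{N}$ has Gaussian tails, uniformly in $n$. In particular $E\sup_t|U_t-X_t|\to0$.

\emph{Step 3: the defect.} Differentiating (\ref{ode}) gives
\[
D_{a^j_t}U_t=J_t\sum_i\int_0^t\phi^i_s\,Q^{ij}(s,t)\,ds=\sum_i\sigma_i(U_t)c^{ij}(t)+J_t(\mathcal{R}_n\phi)^j(t).
\]
So $U$ satisfies (\ref{classical}) with $r_t=J_t\sum_j\sigma_j'(U_t)(\mathcal{R}_n\phi)^j(t)$, and it is an entropy solution with this defect. When $\alpha=0$ we have $\psi=1$ and $C_a=e^{LT}$ in (\ref{stability}), whatever the noise. By Proposition \ref{commutator} and Step 2,
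\[
\sup_tE|U_t-X^n_t|\le e^{LT}E\int_0^1|r_s|\,ds\le C\eta_nE\big[C^{2\mathcal{N}}\big]\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Systems}

For $m>1$ the matrices $\sigma_j'$ may have nonreal eigenvalues. Then (\ref{classical}) can contain a Cauchy--Riemann equation, whose Cauchy problem is ill posed in the sense of Hadamard. We show that this can rule out existence, even though the initial value is constant.

Let $d=1$, $m=3$ and $x_0=0$. Write the state as $(S,Z)\in\R\times\mathbb{C}$, and take
\begin{equation}\label{example}
b(S,Z)=(0,f(S)),\qquad\sigma_1(S,Z)=(1,iZ),\qquad f(S)=\sum_{k\in\mathbb{Z}}e^{-\sqrt{|k|}}e^{ikS}.
\end{equation}
These coefficients are smooth, and all their derivatives of positive order are bounded.

\begin{theorem}\label{counter}
Let $\alpha\in[0,1)$.
\begin{itemize}
\item[(a)] For every nonzero noise, equation (\ref{eq}) with the coefficients (\ref{example}) has no solution in the sense of (\ref{weak}).
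\item[(b)] Replace $iZ$ in (\ref{example}) by a smooth compactly supported function which equals $iZ$ for $|Z|\le f(0)T+2$, so that the coefficients are in $C_b^\infty$. For every local approximation and every $\eps<T/3$, equation (\ref{eq}) has no classical solution on any neighbourhood of $0\in W$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $S_t=G_t$ and $h\not\equiv0$. Let $t_*=\inf\{t:h_t\ne0\}$. Arbitrarily close to $t_*$ there is a point $s_0$ at which $h$ is differentiable and $\langle h_{s_0},\dot h_{s_0}\rangle_H>0$. Choose $t>s_0$ so close to $s_0$ that
\[
\langle h_{s_0},h_t-h_{s_0}\rangle_H>\|h_t-h_{s_0}\|_H^2.
\]
Let $n$ be a large integer. Set $\lambda=1$ in case (a) and $\lambda=n$ in case (b), and let $E_\lambda$ denote integration against the law of $w/\sqrt\lambda$. For $s\le t$ define
\begin{gather*}
p_s=nh_{s_0}+(1-\beta\lambda)(h_s-h_{s_0}),\qquad\ell_s=\beta\int_s^t\langle a_r,p_r\rangle_H\,dr,\\
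\varphi_s=\exp\{\ell_s-i\langle w,p_s\rangle\}.
\end{gather*}
Then $|\varphi_t|=1$, and
\[
I_n:=\int_0^tE_\lambda[f(G_s)\varphi_s]\,ds=\sum_{k\in\mathbb{Z}}\int_0^t\exp\Big\{\ell_s-\sqrt{|k|}-\frac{\|kh_s-p_s\|_H^2}{2\lambda}\Big\}ds.
\]
Our choice of $t$ gives
\[
\ell_{s_0}=\beta n\langle h_{s_0},h_t-h_{s_0}\rangle_H+\tfrac12\beta(1-\beta\lambda)\|h_t-h_{s_0}\|_H^2\ge cn.
\]
For $|s-s_0|\le1/n$, both $\ell_s-\ell_{s_0}$ and $\|nh_s-p_s\|_H$ are bounded independently of $n$. All terms of the sum are positive, so keeping only $k=n$ yields
\begin{equation}\label{blow}
I_n\ge c\,n^{-1}e^{cn-\sqrt n}\longrightarrow\infty.
\end{equation}
The function $\varphi$ solves the adjoint equation
\begin{equation}\label{adjoint}
\partial_s\varphi_s+i\beta D_{a_s}\varphi_s+i(1-\beta\lambda)\zeta_s\varphi_s=0.
\end{equation}

(a) Use $\varphi_s$ as a time-dependent test function in (\ref{weak}). This is allowed because $Z\in C([0,T];\mathcal{L}^p)$ with $p>1$. By (\ref{adjoint}) we get $E[Z_t\varphi_t]=I_n$. Hence $I_n\le E|Z_t|$ for all $n$, which contradicts (\ref{blow}).

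(b) Up to time $t_*$ we have $Z_s=f(0)s$. By continuity there are $\rho>0$ and $t_1>t_*$ such that, for $s\le t_1$ and $\|w\|_W\le2\rho$, the derivative of $Z$ is bounded and $|Z|\le f(0)T+1$. On this set
\[
\dot Z=f(G)+iZ\zeta-i\beta D_{a}Z.
\]
Take $t<t_1$ and the Lipschitz cutoff $\chi(w)=1\wedge(2-\|w\|_W/\rho)_+$. Differentiate $E_n[Z_s\varphi_s\chi]$ in $s$, and use (\ref{adjoint}) together with $E_n[D_{a_s}F]=nE_n[F\zeta_s]$. All the terms created by the cutoff are supported in $\{\|w\|_W\ge\rho\}$, and we obtain
\[
\big|E_n[Z_t\varphi_t\chi]-I_n\big|\le C\exp\Big\{\max_{s\le t}\ell_s\Big\}\,\mu\big(\|w\|_W\ge\rho\sqrt n\big).
\]
Here $\ell_s\le6n\sup_{r\le t}\|h_r\|_H^2$. The last factor is at most $Ce^{-c_0\rho^2n}$, where $c_0>0$ depends only on $T$. If $s_0$ and $t$ are close enough to $t_*$, the right-hand side stays bounded as $n\to\infty$. So does $E_n[Z_t\varphi_t\chi]$, and this again contradicts (\ref{blow}).
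\end{proof}

Part (b) shows that analyticity cannot be weakened to smoothness in our last theorem.

\begin{theorem}\label{analytic}
Let $m\ge1$ and $\alpha\in[0,1]$. Assume that $b,\sigma_1,\dots,\sigma_d$ extend to bounded holomorphic functions on a strip $\{v\in\mathbb{C}^m:|\operatorname{Im}v|<3\rho\}$, $\rho>0$. For every local approximation there are $\kappa,\eps_0>0$ such that, for $\eps\le\eps_0$, equation (\ref{eq}) has a classical solution $X^\eps$ on $\Omega_\eps$ which satisfies
\[
\sup_{t\le T}\big\|(X^\eps_t-X_t)1_{\Omega_\eps}\big\|_p\le C_p\sqrt\eps\qquad\text{for every }p<\infty.
\]
Here $X$ solves (\ref{limit}).
\end{theorem}

\begin{proof}
We adapt Walter's proof of the Cauchy--Kovalevskaya theorem \cite{Wa}, using complex domains which shrink at the rate $1/\eps$. Give the complexification of $\mathbb{Y}$ the equivalent norm
\[
\|y\|=\frac\eps\kappa\operatorname*{ess\,sup}_se^{-s/\eps}|y_s|,\qquad 0<\kappa\le1.
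\]
Let $\mathcal{C}$ be the set of real $y$ with $\|y\|_{\mathbb{Y}}\le\kappa/\eps$, and put $\delta_t(y)=1-e^{t/\eps}\operatorname{dist}(y,\mathcal{C})$. We work on the set $\{(t,y):\delta_t(y)>0\}$. On it, $|y_s|\le2\kappa/\eps$ for almost every $s\le t$. Until $\kappa$ is chosen, the constants $C$ do not depend on it.

We need three estimates. First, (\ref{local}) gives $\|z^j_s\|\le C\kappa^{-1}e^{-s/\eps}$. Second, Cauchy's inequality on the ball of radius $\frac12\delta_se^{-s/\eps}$ shows that, for holomorphic $F$ and $k\in\{\frac12,1\}$,
\begin{equation}\label{nagumo}
|F|\le\delta_s^{-k}\quad\Longrightarrow\quad\|\partial_yF\|\le4e^{s/\eps}\delta_s^{-k-1}.
\end{equation}
Third, the substitution $\tau=e^{(s-t)/\eps}$ gives, for the same values of $k$,
\begin{equation}\label{gain}
\int_0^te^{s/\eps}\delta_s^{-k-1}ds\le2\eps\,e^{t/\eps}\delta_t^{-k}.
\end{equation}

Let $\mathcal{U}$ be the set of continuous $\mathbb{C}^m$-valued functions $u(t,y)$ which are holomorphic in $y$, real for $y\in\mathcal{C}$, and satisfy
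\[
\|\partial_yu\|\le\rho\,e^{t/\eps}\delta_t^{-1/2},\qquad\|u\|_*:=\sup e^{-t/\eps}\delta_t|u|<\infty.
\]
This set is complete for $\|\cdot\|_*$. Integrating along a segment from an almost nearest point of $\mathcal{C}$ shows that $|\operatorname{Im}u|\le2\rho$ for $u\in\mathcal{U}$. We may therefore define
\[
\Phi u(t,y)=x_0+\int_0^t\Big[b(u)+\sum_j\sigma_j(u)y^j_s-\beta\sum_j\sigma_j'(u)\,\partial_yu\,z^j_s\Big](s,y)\,ds.
\]

The last sum is bounded by $C\kappa^{-1}\delta_s^{-1/2}$. By (\ref{nagumo}), its derivative is bounded by $C\kappa^{-1}e^{s/\eps}\delta_s^{-3/2}$. The derivative of the other terms in a direction of norm one is at most $C(1+\kappa/\eps)e^{s/\eps}\delta_s^{-1/2}$. Thus (\ref{gain}) gives
\[
\|\partial_y\Phi u\|\le C(\kappa+\eps/\kappa)\,e^{t/\eps}\delta_t^{-1/2}.
\]
In the same way, the integrands for two functions $u,\tilde u\in\mathcal{U}$ differ by at most $C(\kappa/\eps+1/\kappa)\|u-\tilde u\|_*\,e^{s/\eps}\delta_s^{-2}$. Hence
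\[
\|\Phi u-\Phi\tilde u\|_*\le C(\kappa+\eps/\kappa)\|u-\tilde u\|_*.
\]
Choose first $\kappa$ and then $\eps_0$ so that $C(\kappa+\eps_0/\kappa)\le\min\{\rho,\frac12\}$. Then $\Phi$ is a contraction of $\mathcal{U}$. Its fixed point $u$ gives the classical solution $X^\eps_t=u(t,\zeta)$ on $\Omega_\eps$. The identity $u(t,y)=u(t,y1_{[0,t]})$ holds for the Picard iterates of the constant $x_0$, and hence for $u$.

For $y\in\mathcal{C}$ we have $\delta_s=1$. Differentiate $u=\Phi u$ in the direction $z^j_t$, whose norm is at most $Ce^{-t/\eps}$. The bounds above give
\[
\Big|\partial_yu(t,y)z^j_t-\sum_i\int_0^t\sigma_i(u(s,y))\,Q^{ij}(s,t)\,ds\Big|\le CM_t(y).
\]
Also $|u(t,y)-u(s,y)|\le CM_t(y)$ for $t-2\eps\le s\le t$. So (\ref{gradient}) holds on $\mathcal{C}$.

Let $\tau=\sup\{t\le T:\zeta1_{[0,t]}\in\mathcal{C}\}$. Put $Y_t=u(t,\zeta1_{[0,t]})$ for $t\le\tau$, and continue $Y$ after $\tau$ as the solution of (\ref{ode}) with $R=0$. The process $Y$ is adapted, equals $X^\eps$ on $\Omega_\eps$, and satisfies (\ref{ode}) with $|R_t|\le CM_t(\zeta)$. Proposition \ref{wz} completes the proof.
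\end{proof}

\begin{remark}
Theorem \ref{analytic} does not provide a solution outside $\Omega_\eps$, and its proof gives uniqueness only within the class $\mathcal{U}$. Our positive results do not cover unbounded coefficients or anticipating initial values.
\end{remark}

\end{document}
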